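# Noiseless Subspace Penalized Sparse Learning Has No Spurious Local Minimizers Above Explicit Smoothing and Measurement Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subspace penalized sparse learning (SPL) was introduced to localize correlated EEG/MEG sources. Its original analysis excludes local minimizers one at a time. We give conditions that exclude all spurious ones from the noiseless problem, for a source matrix with $k$ nonzero rows, rank $r$ and arbitrary correlations. If the restricted isometry constant satisfies $\delta_{2k-r+1}\le 1/2$ and the smoothing parameter $\epsilon$ exceeds an explicit bound, the cost increases strictly along every feasible ray from the true solution. For a Gaussian $m\times n$ matrix, a fixed source matrix with $r<k\le n/2$, and explicitly bounded-below $\epsilon$, the same holds with high probability once $m-r$ exceeds both a multiple of $\log n$ and, by a fixed factor larger than one, the $\ell_1$ phase transition for sparsity $k-r$. This transition is at most $2(k-r)\log(en/(k-r))$. It is sharp for worst-case sources whenever it is much larger than $\log n$. An example shows that the lower bound on $\epsilon$ cannot be dropped.

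***Index Terms***— EEG/MEG source imaging, joint sparse recovery, local minimizers, phase transition, M-SBL

## 1. INTRODUCTION

In EEG/MEG source imaging, $m$ sensors record the fields generated at $n>m$ candidate locations. Without noise, $N$ snapshots give the multiple measurement vector (MMV) model

$$Y=AX_*,\qquad A\in\mathbb R^{m\times n},\quad X_*\in\mathbb R^{n\times N},\tag{1}$$

where $X_*$ has $k$ nonzero rows and rank $r$. Correlation among the sources can make $r$ smaller than $k$, or make $X_*$ badly conditioned.

Yoo, Kim, Im and Ye [1] proposed SPL for this situation, as a modification of multiple sparse Bayesian learning (M-SBL). Their Theorem 2.2 gives a test under which a given basic solution is not a local minimizer. It also asserts that, for small $\epsilon$, a false basic solution containing $k-r$ correct indices is never one. Neither statement excludes all spurious minimizers. The subsequent work [2] treats the global minimizer of a Schatten-$p$ variant. For M-SBL, spurious minimizers are known to be absent for orthogonal sources [3], and for a single vector with widely separated magnitudes [4].

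Other methods also exploit the rank. MUSIC needs only $k+1$ measurements when $r=k$, whereas mixed-norm minimization is rank blind in the worst case [5]. For $r<k$, greedy and hybrid methods [6, 7, 8] obtain their rank gains under further conditions on the sources, such as rows in general position. The orthogonally weighted penalty of [9] is proved exact for $r=k$.

This paper shows that the entire SPL landscape is governed by the rank defect $k-r$, with no further condition on the sources. We prove a deterministic guarantee (Theorem 2.1), find the worst-case threshold for Gaussian matrices (Theorem 2.2), and show that smoothing is necessary (Theorem 2.3). The last result also disproves the small-$\epsilon$ assertion of [1] for the equality-constrained problem. To our knowledge, the Gaussian measurement count was not previously known for any polynomial-time method that handles arbitrary rank-$r$ sources.

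Several ingredients come from earlier work. Weighting the $\ell_{2,1}$ norm by the noise subspace was proposed in [10]. The sum of squared weights serves as a measure of sparsity in [11]. Limiting nonconvexity in order to control all local minimizers is a familiar principle for separable penalties [12]. The main new step is a trace bound on the nonseparable SPL weights, together with a recovery argument that is uniform over all weights obeying it.

## 2. SUBSPACE PENALIZED SPARSE LEARNING

### 2.1. SPL: A Review

Write $S=\operatorname{supp}X_*$, $q=k-r$ and $M=m-r$. The $i$-th row of $X$ is $\mathbf x^i$, the rows in a set $T$ form $X^T$, and $\|X\|_{2,1}=\sum_i\|\mathbf x^i\|$. The columns of $A$ in $T$ form $A_T$. In all cases below $\operatorname{rank}Y=r\ge1$. Let $Q\in\mathbb R^{m\times M}$ be an orthonormal basis of $R(Y)^\perp$, and let $B=Q^*A$ have columns $\mathbf b_i$.

With $\Gamma=\operatorname{diag}(\boldsymbol\gamma)$, the penalty of [1] is

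$$g_\epsilon(X)=\inf_{\boldsymbol\gamma>0}\ \operatorname{Tr}(X^*\Gamma^{-1}X)+N\log|B\Gamma B^*+\epsilon I|.\tag{2}$$

As in [2], the noiseless problem is to minimize the penalty over the *feasible* set $\{X:AX=Y\}$. Local minimizers always refer to this set.

The restricted isometry property (RIP) constants of order $t$ are the least $\delta_t^L,\delta_t^R\ge0$ such that

$$(1-\delta_t^L)\|\mathbf x\|^2\le\|A\mathbf x\|^2\le(1+\delta_t^R)\|\mathbf x\|^2$$

for all $t$-sparse $\mathbf x$. Put $\delta_t=\max(\delta_t^L,\delta_t^R)$ and, if $\delta^L_t<1$, $\kappa_t=(1+\delta_t^R)/(1-\delta_t^L)$.

### 2.2. A Weighted-Norm Form of the Penalty

For an $M\times M$ matrix $\Phi\succ0$ and $\beta=(N\epsilon)^{-1/2}$, define

$$\omega_i=\omega_i(\Phi)=\|\Phi^{1/2}\mathbf b_i\|,\qquad \|X\|_\Phi=\sum_i\omega_i\|\mathbf x^i\|,$$

$$f(X,\Phi)=2\beta\|X\|_\Phi+\operatorname{Tr}\Phi-\log|\Phi|.$$

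Insert $\log|Z|=\min_{\Psi\succ0}\{\operatorname{Tr}(\Psi Z)-\log|\Psi|\}-M$ into (2), set $\Psi=\Phi/\epsilon$, and minimize over $\boldsymbol\gamma$. This gives

$$g_\epsilon(X)=N\min_{\Phi\succ0}f(X,\Phi)+NM(\log\epsilon-1).\tag{3}$$

The minimum is attained by coercivity. Setting the gradient to zero, every minimizing $\Phi$ satisfies

$$\Phi^{-1}=I+\beta\sum_{i:\,\mathbf b_i\ne0}\frac{\|\mathbf x^i\|}{\omega_i}\mathbf b_i\mathbf b_i^*.\tag{4}$$

Consequently,

$$\Phi\preceq I,\qquad \operatorname{Tr}(I-\Phi)=\beta\|X\|_\Phi,\qquad \beta\omega_i\|\mathbf x^i\|\le1.\tag{5}$$

The identity follows by multiplying (4) by $\Phi$ and taking traces. The last bound holds because $\Phi^{-1}$ dominates each summand in (4).

Formula (3) suggests a reweighted algorithm of the type used in [13]:

$$\Phi^{(t)}\in\arg\min_\Phi f(X^{(t)},\Phi),\qquad X^{(t+1)}\in\arg\min_{AX=Y}\|X\|_{\Phi^{(t)}}.\tag{6}$$

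It has the same objective as the least-squares iteration of [1], but different updates.

### 2.3. Theoretical Results on Local Minimizers

We call the problem **benign** if both of the following hold.

- For every $H\neq0$ with $AH=0$, the function $t\mapsto g_\epsilon(X_*+tH)$ is strictly increasing on $[0,\infty)$.
- Iteration (6) reaches $X_*$ in finitely many steps from every feasible point, and in one step from $\Phi=I$.

In particular, $X_*$ is then the global minimizer and the only local minimizer. This is not due to convexity, since $g_\epsilon$ grows at most logarithmically along every ray.

**Theorem 2.1** *Let $s\ge1$ be an integer with $\delta^L_{k+s}<1$. Put $\kappa=\kappa_{k+s}$, and suppose that*

$$\mu:=\sqrt s-\frac{\kappa-1}{2}\sqrt{k-r}>0.$$

*Then the problem is benign for every $X_*$ with $k$ nonzero rows and rank $r$, provided that*

$$\epsilon>\frac{\kappa\,(k-r)\,\|Y\|_F^2}{N\mu^4}.\tag{7}$$

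The choice $s=k-r+1$ shows that $\delta_{2k-r+1}\le1/2$ suffices. This is the RIP order used in [1], with a stricter constant. For $r=k$, the choice $s=1$ gives the MUSIC condition $\delta_{k+1}^L<1$ and allows every $\epsilon>0$. The greedy method of [8] can have a milder RIP requirement than ours, but its guarantee assumes that every $r$ nonzero rows are independent.

For Gaussian matrices we can avoid the RIP of order $k$ altogether. With $\zeta\sim\mathcal N(0,1)$, let

$$\psi=\min_{\tau\ge0}\left\{q(1+\tau^2)+(n-k)\,\mathbb E(|\zeta|-\tau)_+^2\right\}.\tag{8}$$

This is the Donoho–Tanner transition for $\ell_1$ recovery of a $q$-sparse vector of length $n-r$, in the form given in [14]. For $q\ge1$, the bound $\mathbb E(|\zeta|-\tau)_+^2\le e^{-\tau^2/2}$ gives $q\le\psi\le2q\log(en/q)$.

**Theorem 2.2** *For each $\eta\in(0,1)$ there are $C,c>0$ with the following property. Let $1\le r<k\le n/2$, $r\le N$ and $r<m<n$, and let $A$ have independent $\mathcal N(0,1)$ entries.*

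1. *Suppose that $1\le d\le n$ and*
$$m-r\ge\max\{(1+\eta)\psi,\ Cd\log(en/d)\}.\tag{9}$$
*Fix any $X_*$ with $k$ nonzero rows and rank $r$. With probability at least $1-Ce^{-c(m-r)}$, the problem is benign for all*
$$\epsilon\ge\frac{(k-r)\|Y\|_F^2}{Nd^2}.\tag{10}$$

2. *Suppose that $C\log n\le m-r\le(1-\eta)\psi$. For every $\epsilon_0>0$ there is a deterministic $X_*$ with $k$ nonzero rows, rank $r$ and $\|X_*\|_F=1$ for which, with probability at least $1-Ce^{-c(m-r)}$, $X_*$ is not a local minimizer for any $\epsilon\ge\epsilon_0$.*

Thus $r+\psi$ is the sharp worst-case threshold when $\psi/\log n\to\infty$. Neither part 1 nor Theorem 2.1 involves the condition number of $X_*$, its smallest row, or a partially known support.

For example, let $n=k^2$ and $k-r\approx\sqrt k$. Then $(1+o(1))k$ measurements suffice, and one second-order cone program recovers $X_*$. Basis pursuit on a $k$-sparse column needs about $2k\log k$ measurements.

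### 2.4. Necessity of Smoothing

**Theorem 2.3** *Let $1\le r<k\le s$ and $N\ge r$. In each case below there are $A$ with $\kappa_{k+s}\le2$, a matrix $X_*$ with $k$ nonzero rows and rank $r$, and a feasible $X'\neq X_*$ with the stated property.*

1. *$X'$ is a strict local minimizer for all $0<\epsilon\le (k-r)\|Y\|_F^2/(32Ns^2)$.*
2. *If $r\ge2$: $X'$ is a basic solution with $k<\|X'\|_0<m$, contains $k-2\ge k-r$ correct indices, and is a strict local minimizer for all $0<\epsilon<1/(8Ns^2)$.*

For $s\ge k$ and $\kappa\le2$ we have $\mu\ge\sqrt s/2$, so the right side of (7) is at most $32(k-r)\|Y\|_F^2/(Ns^2)$. By part 1, (7) is therefore optimal up to an absolute constant over this class of matrices.

The example in part 2 meets the hypotheses of the second assertion of [1, Theorem 2.2], whose condition $\operatorname{rank}(Q^*A_{\operatorname{supp}X'})\le m-r$ is automatic. Hence that assertion fails for the noiseless problem.

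## 3. PROOFS

### 3.1. Three Lemmas

Let $\mathcal P_\Delta=\{\Phi:0\prec\Phi\preceq I,\ \operatorname{Tr}(I-\Phi)\le\Delta\}$, and put

$$D=\beta\sum_{i\in S}\|\mathbf b_i\|\,\|\mathbf x_*^i\|\le\beta\|B_S\|_F\|X_*\|_F.\tag{11}$$

**Lemma 3.1** *Suppose that, for some $\Delta>D$,*

$$\|X_*+H\|_\Phi>\|X_*\|_\Phi\quad\text{for all }\Phi\in\mathcal P_\Delta\text{ and all }H\ne0\text{ with }AH=0.\tag{12}$$

*Then the problem is benign, and (6) needs at most $1+\dfrac{g_\epsilon(X^{(0)})-g_\epsilon(X_*)}{2N(\Delta-D)}$ steps.*

*Proof.* Let $X\ne X_*$ be feasible, and let $\Phi$ minimize $f(X,\cdot)$. If $\Phi\notin\mathcal P_\Delta$, then (5) gives

$$\beta\|X\|_\Phi>\Delta>D\ge\beta\|X_*\|_\Phi.\tag{13}$$

If $\Phi\in\mathcal P_\Delta$, then (12) applies. In both cases $\|X_*\|_\Phi<\|X\|_\Phi$. By convexity,

$$f(X_*+t(X-X_*),\Phi)<f(X,\Phi)\qquad(0\le t<1).$$

By (3), the same strict inequality holds for $g_\epsilon$. Since $X$ was arbitrary, $g_\epsilon$ increases strictly along every feasible ray from $X_*$.

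If $\Phi^{(t)}\in\mathcal P_\Delta$, and in particular if $\Phi^{(t)}=I$, then $X^{(t+1)}=X_*$ by (12). Otherwise (13) shows that the step lowers $g_\epsilon$ by at least $2N(\Delta-D)$. The bound on the number of steps follows because $g_\epsilon\ge g_\epsilon(X_*)$ on the feasible set. ∎

**Lemma 3.2** *Let $t$ be an integer with $\Delta<t\le n-k$. Suppose that $B_T^*B_T\succeq \ell I$, with $\ell>0$, for all $T\subset S^c$ of size $t$. For each $\Phi\in\mathcal P_\Delta$, all but at most $t-1$ indices $j\in S^c$ satisfy $\omega_j^2\ge\ell(1-\Delta/t)$.*

*Proof.* Let $T$ index the $t$ smallest weights in $S^c$, and let $P$ project onto $R(B_T)$. Then

$$\sum_{j\in T}\omega_j^2=\operatorname{Tr}(\Phi B_TB_T^*)\ge\ell\operatorname{Tr}(\Phi P)\ge\ell(t-\Delta).$$

The largest of these $t$ terms is at least their average. ∎

The next lemma is a row-wise form of the polytope argument of Cai and Zhang [15].

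**Lemma 3.3** *Let $U$ be an index set and $u\ge1$ an integer. If $\kappa_{|U|+u}\le\kappa$ and $AH=0$, then*

$$\|H^U\|_F\le\frac{\kappa-1}{2\sqrt{\kappa u}}\|H^{U^c}\|_{2,1}.$$

*Proof.* Put $b=\|H^{U^c}\|_{2,1}/u$, and let $U_1\subset U^c$ index the rows of norm greater than $b$. Write $H=H_1+H_2$, where $H_1$ keeps the rows in $U\cup U_1$.

The row norms of $H_2$ are at most $b$ and sum to at most $(u-|U_1|)b$. The vertices of this polytope of row norms have at most $u-|U_1|$ nonzero entries. Hence $H_2=\mathbb EW$ for a random matrix $W$ with at most $u-|U_1|$ nonzero rows, all outside $U\cup U_1$ and of norm at most $b$.

Since $\mathbb E\,AW=-AH_1$, the quantity $\mathbb E\|A(\lambda H_1+W)\|_F^2$ is unchanged when $\lambda$ is replaced by $2-\lambda$. The RIP therefore gives

$$\big(\lambda^2-\kappa(2-\lambda)^2\big)\|H_1\|_F^2\le(\kappa-1)\,\mathbb E\|W\|_F^2\le(\kappa-1)ub^2.$$

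For $\kappa>1$, take $\lambda=2\kappa/(\kappa-1)$, so that the coefficient on the left is $4\kappa/(\kappa-1)$. The case $\kappa=1$ follows by a limit. ∎

### 3.2. Proof of Theorem 2.1

Put $\ell=1-\delta^L_{k+s}$. Since $A_S$ is injective and $R(Y)\subset R(A_S)$, the matrix $B_S$ has rank $q$. Thus $\|B_S\|_F^2\le\kappa\ell q$. Also $\|X_*\|_F^2\le\|Y\|_F^2/\ell$. By (7) and (11), $D<\mu^2$.

Choose $\Delta\in(D,\mu^2)$, and set $t=\lceil\sqrt{\Delta s}\rceil$ and $u=s-t+1$. Then $\Delta<t\le s$ and

$$u(1-\Delta/t)\ge(\sqrt s-\sqrt\Delta)^2>(\kappa-1)^2q/4.\tag{14}$$

For $T\subset S^c$ with $|T|\le s$, we have

$$\|B_T\mathbf x\|\ge\operatorname{dist}(A_T\mathbf x,R(A_S))\ge\sqrt\ell\,\|\mathbf x\|,$$

so Lemma 3.2 applies. Given $\Phi\in\mathcal P_\Delta$, let $U$ consist of $S$ and the exceptional indices of that lemma. Then $|U|+u\le k+s$.

Let $H\ne0$ with $AH=0$. Then $H^{U^c}\ne0$, because $A_U$ is injective. The inequality $\omega_i\le\|\mathbf b_i\|$, Cauchy–Schwarz and Lemma 3.3 give

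$$\begin{aligned}\|X_*+H\|_\Phi-\|X_*\|_\Phi&\ge\sqrt{\ell(1-\Delta/t)}\,\|H^{U^c}\|_{2,1}-\|B_S\|_F\|H^S\|_F\\&\ge\sqrt\ell\left(\sqrt{1-\Delta/t}-\frac{(\kappa-1)\sqrt q}{2\sqrt u}\right)\|H^{U^c}\|_{2,1}.\end{aligned}$$

This is positive by (14), and Lemma 3.1 completes the proof. ∎

### 3.3. An Inequality on Gaussian Kernels

In Sections 3.3–3.5, constants depend only on $\eta$. A *likely* event is one of probability at least $1-Ce^{-cM}$. By enlarging $C$, we may assume that $M$ is large.

Let $\boldsymbol\zeta$ denote a standard Gaussian vector. Put $w(T)=\mathbb E\sup_{\mathbf x\in T}\langle\boldsymbol\zeta,\mathbf x\rangle$ and $\operatorname{rad}(T)=\sup_{\mathbf x\in T}\|\mathbf x\|$. We use the following facts [16, 17], in which $G$ is a $p\times l$ standard Gaussian matrix.

- **(G1)** A 1-Lipschitz function of $G$ has variance at most 1. It deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/2}$.
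- **(G2)** For a nonempty closed subset $T$ of the unit sphere, Gordon's inequality gives
$$\mathbb E\min_{\mathbf x\in T}\|G\mathbf x\|\ge\sqrt{p-1}-w(T),\qquad \mathbb E\min_{\|\boldsymbol\nu\|=1}\max_{\mathbf x\in T}\langle\boldsymbol\nu,G\mathbf x\rangle\ge w(T)-\sqrt p.$$
- **(G3)** For bounded sets $T,T'$ containing the origin, the Chevet–Gordon inequality gives
$$\mathbb E\sup_{\mathbf x\in T,\,\mathbf y\in T'}\langle\mathbf y,G\mathbf x\rangle\le\operatorname{rad}(T')w(T)+\operatorname{rad}(T)w(T').$$
This follows from Slepian's lemma for the processes $\langle\mathbf y,G\mathbf x\rangle+\zeta\|\mathbf x\|\|\mathbf y\|$ and $\|\mathbf y\|\langle\boldsymbol\zeta,\mathbf x\rangle+\|\mathbf x\|\langle\boldsymbol\zeta',\mathbf y\rangle$. In particular, $\mathbb E\|G\|\le\sqrt p+\sqrt l$.
- **(G4)** If $t\le l$ and $p\ge C_\xi t\log(el/t)$, then $\delta_t(G/\sqrt p)\le\xi$ with probability at least $1-2e^{-c_\xi p}$.

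Put $\mathbf u^i=\mathbf x_*^i/\|\mathbf x_*^i\|$ for $i\in S$.

**Lemma 3.4** *There are $\alpha,a\in(0,1)$, depending only on $\eta$, with the following property. Let $M\ge(1+\eta)\psi$, and fix a bounded set $\Omega\subset\mathbb R^S$ containing $0$. It is likely that all $\boldsymbol\omega\in\Omega$ and all $H$ with $AH=0$ satisfy*

$$\Big|\sum_{i\in S}\omega_i\langle\mathbf u^i,\mathbf h^i\rangle\Big|\le\left((1-\alpha)\frac{\operatorname{rad}(\Omega)}{\sqrt q}+\frac{w(\Omega)}{\sqrt{aqM}}\right)\|H^{S^c}\|_{2,1}.\tag{15}$$

*Proof.* The event depends only on $\ker A$, which is a uniformly random subspace. We may therefore replace $\ker A$ by the range of an $n\times(n-m)$ standard Gaussian matrix $K$. Let $K_1$ and $K_2$ be its rows in $S$ and $S^c$. Since $m>k$, the set $\mathcal C=\{\mathbf c:\|K_2\mathbf c\|_1\le1\}$ is almost surely compact.

*Step 1: the size of $\mathcal C$.* Define $\alpha\in(0,1/2)$ by $(1-2\alpha)^{-2}=1+\eta/2$. Consider the cone

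$$\mathcal K=\{(\mathbf x,\mathbf y)\in\mathbb R^q\times\mathbb R^{n-k}:\langle\mathbf 1,\mathbf x\rangle\ge(1-2\alpha)\|\mathbf y\|_1\}.$$

For $(\mathbf x,\mathbf y)\in\mathcal K$ and $\tau\ge0$,

$$\langle\boldsymbol\zeta,\mathbf x\rangle+\langle\boldsymbol\zeta',\mathbf y\rangle\le\Big\langle\boldsymbol\zeta+\frac{\tau\mathbf 1}{1-2\alpha},\mathbf x\Big\rangle+\sum_j(|\zeta'_j|-\tau)_+|y_j|.$$

By Cauchy–Schwarz, the unit vectors of $\mathcal K$ have width at most

$$\frac{\sqrt\psi}{1-2\alpha}\le\sqrt{\frac{1+\eta/2}{1+\eta}}\,\sqrt M.$$

By (G1) and (G2), a uniformly random subspace of codimension $M$ meets $\mathcal K$ nontrivially with probability at most $e^{-2aM}$, for some $a\in(0,1)$.

Stack an independent $q\times(n-m)$ standard Gaussian matrix $K'$ on top of $K_2$. The range of the result is such a subspace, because $(n-r)-(n-m)=M$. Since $K'^*\mathbf 1/\sqrt q$ is standard Gaussian,

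$$\mathbb P\Big(\sup_{\mathbf c\in\mathcal C}\langle\boldsymbol\zeta,\mathbf c\rangle>\frac{1-2\alpha}{\sqrt q}\Big)\le e^{-2aM}.$$

By Markov's inequality, it is likely that the conditional probability given $K_2$ is at most $e^{-aM}$. Fix such a $K_2$, and put $\rho=\operatorname{rad}(\mathcal C)$.

The supremum is at least $\rho$ times a standard normal variable, and $\mathbb P(\zeta>x)>e^{-x^2}$ for $x\ge2$. The supremum also has median at most $(1-2\alpha)/\sqrt q$ and standard deviation at most $\rho$. Hence

$$\rho\le\frac1{\sqrt{aqM}},\qquad w(\mathcal C)\le\frac{1-2\alpha}{\sqrt q}+\rho.\tag{16}$$

*Step 2: one column.* Put $\rho'=\operatorname{rad}(\Omega)$. For $\boldsymbol\sigma\in\{\pm1\}^S$, define

$$\theta_{\boldsymbol\sigma}=\sup_{\boldsymbol\omega\in\Omega,\ \mathbf c\in\mathcal C}\ \sum_{i\in S}\omega_i\sigma_i(K_1\mathbf c)_i.$$

This is a $\rho\rho'$-Lipschitz function of $K_1$. Its mean $\bar\theta$ does not depend on $\boldsymbol\sigma$, and (G3) gives $\bar\theta\le\rho'w(\mathcal C)+\rho\,w(\Omega)$.

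*Step 3: all columns.* We average over directions, a device related to the proof that vector and matrix null space properties agree [18]. Let $\mathbf z\sim\mathcal N(0,I_N)$ and $\sigma_i(\mathbf z)=\operatorname{sign}(\mathbf u^i\mathbf z)$. The function

$$F(K_1)=\big(\mathbb E_{\mathbf z}(\theta_{\boldsymbol\sigma(\mathbf z)}-\bar\theta)^2\big)^{1/2}$$

is $\rho\rho'$-Lipschitz, and the variance bound in (G1) gives $\mathbb EF\le\rho\rho'$. It is therefore likely that $F\le\rho\rho'(1+\frac\alpha2\sqrt{aM})$.

If the columns of $H$ lie in $R(K)$, then so does $H\mathbf z$. Thus

$$\begin{aligned}\sum_{i\in S}\omega_i\langle\mathbf u^i,\mathbf h^i\rangle&=\sqrt{\pi/2}\ \mathbb E_{\mathbf z}\sum_{i\in S}\omega_i\sigma_i(\mathbf z)\,\mathbf h^i\mathbf z\\&\le\sqrt{\pi/2}\sum_{j\notin S}\mathbb E_{\mathbf z}\big[\theta_{\boldsymbol\sigma(\mathbf z)}|\mathbf h^j\mathbf z|\big]\\&\le\big(\bar\theta+\sqrt{\pi/2}\,F\big)\|H^{S^c}\|_{2,1}.\end{aligned}$$

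By (16), the coefficient is at most

$$\frac{\rho'}{\sqrt q}\Big(1-2\alpha+0.63\alpha+\frac{2.26}{\sqrt{aM}}\Big)+\frac{w(\Omega)}{\sqrt{aqM}}.$$

For large $M$, this bound for $H$ and $-H$ gives (15). ∎

### 3.4. Proof of Theorem 2.2, Part 1

Put $\xi=\alpha/6$ and $\Delta=3d$. We verify the hypotheses of Lemma 3.1. Every event below is independent of the choice of $\epsilon$.

*Step 1: the matrix $B_S$.* Let $[V_0,V]$ be an orthogonal $k\times k$ matrix with $R(V_0)=R(X_*^S)$. Denote the rows of $V$, written as columns, by $\mathbf v_i\in\mathbb R^q$. Then $\sum_i\mathbf v_i\mathbf v_i^*=I_q$.

We may take $Q$ to be a function of $A_SV_0$. Then $G=Q^*A_SV$ and $B_{S^c}$ are standard Gaussian, and $\mathbf b_i=G\mathbf v_i$ for $i\in S$. By (G1) and (G3), it is likely that

$$\|G\|_F\le(1+\xi)\sqrt{Mq},\qquad\|G\|\le3\sqrt M,\qquad\|Y\|_F^2\ge\tfrac m2\|X_*\|_F^2,$$

$$\Big(\sum_{i\in S}\big(\|\mathbf b_i\|-\sqrt M\|\mathbf v_i\|\big)^2\Big)^{1/2}\le\tfrac52\sqrt M.\tag{17}$$

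For (17), the left side is 1-Lipschitz in $G$. Its second moment is at most $2q\le2M$, because $(\chi_M-\sqrt M)^2\le(\chi_M^2-M)^2/M$. On these events, (10) and (11) give $D\le2d<\Delta$.

*Step 2: the weights on $S$.* For $\Phi\in\mathcal P_\Delta$,

$$\sum_{i\in S}(\|\mathbf b_i\|-\omega_i)^2\le\sum_{i\in S}(\|\mathbf b_i\|^2-\omega_i^2)=\operatorname{Tr}((I-\Phi)GG^*)\le27dM.\tag{18}$$

Define a deterministic set $\Omega$ as follows. It consists of $0$ and those vectors $(\|L\mathbf v_i\|)_{i\in S}$, with $L\in\mathbb R^{M\times q}$ and $\|L\|_F\le(1+\xi)\sqrt q$, that lie within distance $8\sqrt d$ of $(\|\mathbf v_i\|)_{i\in S}$. Taking $L=\Phi^{1/2}G/\sqrt M$ and using (17)–(18), we obtain

$$(\omega_i(\Phi)/\sqrt M)_{i\in S}\in\Omega\qquad\text{for all }\Phi\in\mathcal P_\Delta.$$

Since $\sum_i\|L\mathbf v_i\|^2=\|L\|_F^2$, we have $\operatorname{rad}(\Omega)\le(1+\xi)\sqrt q$.

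We bound the width in two ways. The distance constraint gives $w(\Omega)\le\sqrt q+8\sqrt{dk}\le9\sqrt{dk}$. Next, $\|L\mathbf v_i\|=\sqrt{\pi/2}\,\mathbb E_{\mathbf z}|\langle L^*\mathbf z,\mathbf v_i\rangle|$ for standard Gaussian $\mathbf z\in\mathbb R^M$, and $\mathbb E\|L^*\mathbf z\|\le\|L\|_F$. Hence

$$w(\Omega)\le\sqrt{\pi/2}\,(1+\xi)\sqrt q\ \mathbb E\sup_{\|\mathbf x\|\le1}\sum_{i\in S}\zeta_i|\langle\mathbf x,\mathbf v_i\rangle|\le2q.$$

The last step uses the Sudakov–Fernique inequality [17]. The increments of this process are dominated by those of $\langle\boldsymbol\zeta,\mathbf x\rangle$ on $\mathbb R^q$, so its expected supremum is at most $\sqrt q$.

We claim that

$$w(\Omega)\le\xi\sqrt{aqM}.\tag{19}$$

If $q\le\xi^2aM/4$, this follows from $w(\Omega)\le2q$. Otherwise $\psi\le M\le C_1q$, where $C_1=4/(\xi^2a)$. The minimizer in (8) then has $\tau^2\le C_1$, so

$$(n-k)\,\mathbb E(|\zeta|-\sqrt{C_1})_+^2\le C_1q.$$

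Thus $k\le n-k\le C_2q$. Now (19) follows from $w(\Omega)\le9\sqrt{dk}$ and $M\ge Cd$.

By Lemma 3.4, it is likely that all $\Phi\in\mathcal P_\Delta$ and all $H$ with $AH=0$ satisfy

$$\Big|\sum_{i\in S}\omega_i\langle\mathbf u^i,\mathbf h^i\rangle\Big|\le(1-\alpha+2\xi)\sqrt M\,\|H^{S^c}\|_{2,1}.\tag{20}$$

*Step 3: the weights off $S$.* Let $t=\lceil3d/\xi\rceil$. Let $Q_S$ be an orthonormal basis of $R(A_S)^\perp$, and put $\tilde A=Q_S^*A_{S^c}$. This matrix is standard Gaussian, with $M-q\ge\eta M/2$ rows. By (9), $2t\le m-k<n-k$. By (9) and (G4), it is likely that both $B_{S^c}/\sqrt M$ and $\tilde A/\sqrt{m-k}$ have $\delta_{2t}\le\xi$.

Lemma 3.2 then gives $\omega_j\ge(1-\xi)\sqrt M$ on $S^c$, outside a set $T$ with $|T|<t$. If $AH=0$, then $\tilde AH^{S^c}=0$. Lemma 3.3, applied to the normalized $\tilde A$ with $U=T$ and $u=t$, gives

$$\|H^T\|_{2,1}\le\sqrt t\,\|H^T\|_F\le2\xi\|H^{S^c}\|_{2,1}.$$

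Consequently,

$$\sum_{j\notin S}\omega_j\|\mathbf h^j\|\ge(1-3\xi)\sqrt M\,\|H^{S^c}\|_{2,1}.\tag{21}$$

For $i\in S$ we have $\|\mathbf x_*^i+\mathbf h^i\|-\|\mathbf x_*^i\|\ge\langle\mathbf u^i,\mathbf h^i\rangle$. Combining this with (20) and (21),

$$\|X_*+H\|_\Phi-\|X_*\|_\Phi\ge(\alpha-5\xi)\sqrt M\,\|H^{S^c}\|_{2,1}.$$

The right side is positive for $H\ne0$, because $A_S$ is injective. This proves (12). ∎

### 3.5. Proof of Theorem 2.2, Part 2

Let $J=\{r+1,\dots,k\}$. Let $\bar Q$ be an orthonormal basis of $R(A_{\{1,\dots,r\}})^\perp$. The matrix $\bar B=\bar Q^*A_{\{r+1,\dots,n\}}$ is $M\times(n-r)$ standard Gaussian. Let $\mathcal E$ be the event that some $\mathbf h\in\ker\bar B$ satisfies

$$\sum_{i\in J}\|\bar{\mathbf b}_i\|h_i+\sum_{j>k}\|\bar{\mathbf b}_j\||h_j|<0.\tag{22}$$

*Step 1: $\mathcal E$ is likely.* Put $\xi=\eta/48$. Since $M\ge C\log n$ and $M,q\le\psi$, it is likely that $\|\bar B_J\|\le3\sqrt\psi$ and that all column norms of $\bar B$ lie in $[(1-\xi)\sqrt M,(1+\xi)\sqrt M]$.

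If $\mathcal E$ fails, linear programming duality gives $\boldsymbol\nu\neq0$ with

$$\bar{\mathbf b}_i^*\boldsymbol\nu=\|\bar{\mathbf b}_i\|\quad(i\in J),\qquad|\bar{\mathbf b}_j^*\boldsymbol\nu|\le\|\bar{\mathbf b}_j\|\quad(j>k).$$

Consider the cone $\mathcal N=\{(\tau\mathbf 1_J,\mathbf y):\|\mathbf y\|_\infty\le\tau\}$. Choosing $\tau=(1+\xi)\sqrt M$ shows that $\operatorname{dist}(\bar B^*\boldsymbol\nu,\mathcal N)\le2\xi\sqrt{qM}$. Also $(1-\xi)\sqrt{qM}\le\|\bar B_J^*\boldsymbol\nu\|\le3\sqrt\psi\,\|\boldsymbol\nu\|$. After normalizing $\boldsymbol\nu$,

$$\min_{\|\boldsymbol\nu\|=1}\operatorname{dist}(\bar B^*\boldsymbol\nu,\mathcal N)\le\eta\sqrt\psi/4.\tag{23}$$

Let $T$ be the set of unit vectors in the polar cone of $\mathcal N$. Then $\operatorname{dist}(\mathbf y,\mathcal N)=(\max_{\mathbf x\in T}\langle\mathbf y,\mathbf x\rangle)_+$. Proposition 1 of [19], applied to the $\ell_1$ norm at a $q$-sparse vector, states that

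$$\sqrt\psi\le\big(\mathbb E\operatorname{dist}^2(\boldsymbol\zeta,\mathcal N)\big)^{1/2}+6.$$

By (G1), $\mathbb E\operatorname{dist}^2(\boldsymbol\zeta,\mathcal N)\le w(T)^2+1$, so $w(T)\ge\sqrt\psi-7$. By (G2), the left side of (23) has mean at least $\sqrt\psi-7-\sqrt M\ge\eta\sqrt\psi/2-7$. It is 1-Lipschitz in $\bar B$, so (23) has probability at most $e^{-c\psi}$. Thus $\mathcal E$ is likely.

*Step 2: the sources.* For $\theta>0$, let $X_\theta$ be the matrix

$$[\mathbf e_1,\dots,\mathbf e_{r-1},\ \mathbf e_r+\theta\mathbf 1_J,\ 0,\dots,0],$$

scaled to unit Frobenius norm. Take $X_*=X_\theta$, fix $A\in\mathcal E$ outside a null set, and let $\theta\to0$. Then $\|\mathbf b_i\|\to0$ for $i\le r$, and $\|\mathbf b_i\|\to\|\bar{\mathbf b}_i\|$ for $i>r$. The rows in $J$ tend to zero, so $D\to0$ uniformly over $\epsilon\ge\epsilon_0$.

Let $\Phi$ minimize $f(X_\theta,\cdot)$. By (5), $\operatorname{Tr}(I-\Phi)\le D$. The weights $\omega_i$ therefore have the same limits as the norms $\|\mathbf b_i\|$, uniformly over $\epsilon\ge\epsilon_0$.

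Extend the vector $\mathbf h$ of (22) to an element of $\ker A$. The one-sided derivative of $\|\cdot\|_\Phi$ at $X_\theta$ in the direction $\mathbf h\mathbf e_r^*$ is at most

$$\sum_{i\le r}\omega_i|h_i|+\sum_{i\in J}\omega_ih_i+\sum_{j>k}\omega_j|h_j|.$$

This is negative for all small $\theta$. By (3), $X_\theta$ is then not a local minimizer for any $\epsilon\ge\epsilon_0$. Fatou's lemma supplies a deterministic $\theta$ for which this holds with probability at least $\mathbb P(\mathcal E)-e^{-M}$. ∎

### 3.6. Proof of Theorem 2.3

Let $n=k+4s$, $m=n-1$, $S=\{1,\dots,k\}$ and $T=S^c$. Choose $J\subset S$ with $j=|J|\ge2$, and put $\mathbf h=\mathbf 1_J-\mathbf 1_T$. Let $A$ have orthonormal rows spanning $\mathbf h^\perp$. For a $(k+s)$-sparse $\mathbf x$,

$$\|\mathbf x\|^2\ge\|A\mathbf x\|^2=\|\mathbf x\|^2-\frac{\langle\mathbf h,\mathbf x\rangle^2}{\|\mathbf h\|^2}\ge\Big(1-\frac{k+s}{4s}\Big)\|\mathbf x\|^2\ge\tfrac12\|\mathbf x\|^2.$$

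Thus $\kappa_{k+s}\le2$.

Let $X_*$ be any rank-$r$ matrix with support $S$ whose rows in $J$ all equal one unit row vector $\mathbf u$. Put $X'=X_*-\mathbf h\mathbf u$. The feasible matrices are $X_{\mathbf c}=X'+\mathbf h\mathbf c$, for row vectors $\mathbf c$. Their rows equal $\mathbf c$ on $J$, equal $\mathbf u-\mathbf c$ on $T$, and do not depend on $\mathbf c$ elsewhere.

Fix $\|\mathbf c\|<1$, and let $\Phi$ minimize $f(X_{\mathbf c},\cdot)$. By (5),

$$\beta\omega_l\le\frac1{1-\|\mathbf c\|}\qquad(l\in T).\tag{24}$$

For $i\in J$, the vector $\mathbf p=\mathbf e_i-\mathbf 1_J/j$ is orthogonal to $\mathbf h$ and to $R(X_*)$. Hence $A^*A\mathbf p=\mathbf p$ and $A\mathbf p\perp R(Y)$. The vector $\boldsymbol\nu=Q^*A\mathbf p$ therefore satisfies

$$B^*\boldsymbol\nu=\mathbf p,\qquad\|\boldsymbol\nu\|^2=\|\mathbf p\|^2=p_i=1-1/j.$$

In particular, $\mathbf b_i\ne0$ on $J$. Take $i\in J$ with the smallest weight. Cauchy–Schwarz and (4) give

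$$(1-1/j)^2\le\omega_i^2\,\boldsymbol\nu^*\Phi^{-1}\boldsymbol\nu\le\omega_i^2(1-1/j)\Big(1+\frac{\beta\|\mathbf c\|}{\omega_i}\Big).$$

So every weight on $J$ is at least $\sqrt{1-1/j}-\beta\|\mathbf c\|$. Together with (3) and (24), this yields

$$\begin{aligned}\frac{g_\epsilon(X_{\mathbf c})-g_\epsilon(X')}{2N}&\ge\beta\big(\|X_{\mathbf c}\|_\Phi-\|X'\|_\Phi\big)\\&\ge\|\mathbf c\|\Big(\beta\sqrt{j(j-1)}-j\beta^2\|\mathbf c\|-\frac{4s}{1-\|\mathbf c\|}\Big).\end{aligned}$$

Thus $X'$ is a strict local minimizer whenever

$$\epsilon<\frac{j(j-1)}{16Ns^2}.\tag{25}$$

For part 1, take $J=\{r,\dots,k\}$, $\mathbf u=\mathbf e_r^*$, and $\mathbf x_*^i=\mathbf e_i^*/\sqrt r$ for $i<r$. Then $j=q+1$ and $\|Y\|_F^2\le\|X_*\|_F^2<2(q+1)$. The stated range of $\epsilon$ satisfies (25).

For part 2, take $j=2$ and any admissible $X_*$, which exists because $r\le k-1$. The support $(S\setminus J)\cup T$ of $X'$ has $m-1>k$ elements, and $k-2$ of them are correct. It does not contain the support of $\mathbf h$, so its columns are independent and $X'$ is basic. ∎

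## 4. CONCLUSIONS

We showed that, above explicit smoothing and measurement thresholds, the noiseless SPL cost has the true source matrix as its only local minimizer, however the sources are correlated. For Gaussian matrices, the worst-case measurement threshold is $r$ plus the $\ell_1$ threshold for sparsity $k-r$, provided the latter dominates $\log n$ and $k\le n/2$. The smoothing threshold is optimal up to a constant over RIP matrices with $s\ge k$ and $\kappa_{k+s}\le2$.

Our results concern real, scalar sources without noise. Noisy data, three-component dipoles and the smallest admissible $\epsilon$ for Gaussian matrices are not treated here.
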